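\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Exact moment conditions and tail index for a class of periodic $GARCH$ processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study Gaussian periodic $GARCH$ processes with one $ARCH$ lag $p$
and one $GARCH$ lag $q$, distinct, coprime and of any size, whose seasonal
coefficients satisfy a balance condition. For every integer $n\geq 1$, the
existence of the moment of order $2n$ is decided by the critical point of an
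explicit strictly convex function of $n$ variables, whatever the lags. When
$p<q$, a moment of order less than two is finite if and only if Nelson's
$GARCH(1,1)$ inequality holds with the $GARCH$ coefficient replaced by a
certain random variable. The law of this variable is given by the unique
solution of an explicit equation on the half-line. For $p<q$ this determines
the tail index in the whole infinite variance region, at every finite period.

\noindent \textbf{AMS Subject Classification.} Primary 62M10; Secondary 60B20, 82B23.
\end{abstract}

\section{Introduction}

Let $(\varepsilon_t)_{t\in\mathbb Z}$ be independent standard Gaussian
variables, let $p\neq q$ be coprime positive integers, and let
$(x_t)_{t\in\mathbb Z}$ follow the periodic $GARCH$ ($PGARCH$) equation
\begin{equation}\label{model}
x_t=\varepsilon_t\sqrt{h_t},\qquad
h_t=\omega_t+\alpha_t x_{t-p}^2+\beta_t h_{t-q},
\end{equation}
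where $\omega_t,\alpha_t,\beta_t$ are positive and have period $s$. We assume
throughout that the model is \emph{balanced}, that is,
\begin{equation}\label{bal}
\alpha_t\beta_{t-p}=\beta_t\alpha_{t-q}\qquad\text{for all }t.
\end{equation}
This holds for constant coefficients. It also holds for the two seasonal models
\[
h_t=\omega_t+\alpha_t x_{t-1}^2+\beta h_{t-s}
\qquad\text{and}\qquad
h_t=\omega_t+\alpha x_{t-s}^2+\beta_t h_{t-1},
\]
with any $s\geq2$ and any periodic $\omega_t,\alpha_t,\beta_t$. We write
$\alpha$ and $\beta$ for the geometric means of $\alpha_t$ and $\beta_t$ over a
period. The \emph{tail index} of a solution is the supremum of the orders of
its finite absolute moments.

Inference for such models depends on which moments exist. For $GARCH(1,1)$,
Nelson (1990) showed that $E|x_t|^{2\kappa}<\infty$ if and only if
\begin{equation}\label{nelson}E(\alpha\varepsilon_0^2+\beta)^\kappa<1 .
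\end{equation}
Much less is explicit at higher orders. For the periodic models of Bollerslev
and Ghysels (1996), Bibi and Aknouche (2007) express the condition for the
moment of order $2n$ through the spectral radius of a matrix of order $(p+q)^n$
(see Ling and McAleer, 2002, for constant coefficients). They point out that the
Lyapunov criterion for strict stationarity is hard to evaluate and does not
supply the moments that estimation requires. Between the strict and the
second-order stationarity boundaries no even moment is finite. There the tail
index is known only through a limit of random matrix products (Basrak, Davis and
Mikosch, 2002), and it is evaluated by simulation (Laurini, Fearnhead and Tawn,
2019).

For the model \eqref{model}--\eqref{bal} we obtain two exact criteria.
\begin{itemize}
\item The moment of order $2n$ is finite if and only if
$\prod_{j=1}^n\alpha(1+2w_j)<1$, where $(w_j)$ is the unique solution of $n$
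explicit equations in a convex domain (Theorem \ref{Teven}).
\item If $p<q$ and $0<\kappa<1$, the moment of order $2\kappa$ is finite if and
only if \eqref{nelson} holds with $\beta$ replaced by $2\alpha V_\kappa$. The
law of $V_\kappa$ is fixed by a one-dimensional equation, for which we prove
existence and uniqueness (Theorem \ref{Tfrac}).
\end{itemize}
Neither statement involves a limit in the period or a small parameter. To our
knowledge they are the first of their kind for a family of $GARCH$ models of
unbounded order that does not split into first-order models.

The method draws on several sources. Under the map $(i,j)\mapsto ip+jq$, the
homogeneous part of \eqref{model} becomes the gamma polymer of Corwin,
Sepp\"al\"ainen and Shen (2015) and O'Connell and Ortmann (2015), wound on a
cylinder. Invariant measures of related periodic polymers were found by Corwin,
Gu and Sorensen (2024), and spectral problems for moments of $2\times2$ products
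were studied by Comtet, Texier and Tourigny (2019). Section 3 is a probabilistic
form of Baxter's $Q$-operator method. It uses the triangularization of Pasquier
and Gaudin (1992) and Lax matrices of the types in Kuznetsov, Salerno and
Sklyanin (2000) and Derkachov (1999). The use of convexity for Bethe equations
goes back to Yang and Yang (1969). For other growth models in finite volume,
Brunet and Derrida (2000), Prolhac (2010) and Barraquand and Le Doussal (2025)
use bilinear functional relations to expand the growth rate of moments around
$\kappa=0$, at a physical level of rigour. Our identity \eqref{wr} is of that
type. The main new step is to single out the relevant solution on a whole
interval of positive orders. We do this by proving that it is a generalized
gamma convolution in the sense of Thorin and Bondesson (see Bondesson, 1992),
and that a comparison principle holds in this class.

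Section 2 reduces the moment conditions to an eigenvalue, and Section 3 derives
a scalar difference equation for it. Even moments are treated in Section 4,
fractional moments and the tail index in Section 5. Section 6 concludes.

We use the following notation:
\[
k=\tfrac12,\qquad N=\max(p,q),\qquad z=\frac{\beta^p}{(2\alpha)^q},\qquad b=z^{1/p},
\]
\[
A(w)=w^p(w+k)^{(q-p)^+},\qquad D(w)=z\,(w+k)^{(p-q)^+}.
\]
The symbol $\xi^{(u)}$ denotes a gamma variable with shape $u$ and scale one,
with $\xi^{(0)}=0$. Gamma variables with different labels are independent. A
prime on a vector or matrix is transposition, $\mathbf 1=(1,\dots,1)'$,
$|y|=\sum|y_j|$, and $\Delta$ is the unit simplex of $[0,\infty)^N$. Finally,
$r_\kappa(\sigma)=\sigma_+^{-\kappa-1}/\Gamma(-\kappa)$ is the Riesz
distribution, defined by analytic continuation in $\kappa$. Thus
$\langle r_\kappa,e^{-c\sigma}\rangle=c^\kappa$ for $c>0$, and
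$\langle r_n,g\rangle=(-1)^ng^{(n)}(0)$ for integers $n\geq0$.

\section{The Markovian representation and the moment exponent}

With $L$ the lag operator on $s$-periodic sequences, \eqref{bal} reads
$(1-L^q)\log\alpha_t=(1-L^p)\log\beta_t$. Since $p$ and $q$ are coprime,
$1-L^p$ and $1-L^q$ never both vanish on a nonconstant Fourier mode. Hence there
is a positive periodic sequence $g_t$ with $\alpha_t=\alpha g_t/g_{t-p}$ and
$\beta_t=\beta g_t/g_{t-q}$. After dividing $h_t$ by $g_t$, we may assume that
$\alpha_t=\alpha$ and $\beta_t=\beta$.

Put $\theta=(2\alpha)^{1/p}$ and
$H_t=(\theta^{N-1}h_{t-N+1},\dots,\theta h_{t-1},h_t)'$. Since
$\varepsilon_{t-p}^2/2$ is gamma with shape $k$, we have
$H_t=\theta C_tH_{t-1}+\omega_te_N$. Here $e_N=(0,\dots,0,1)'$, and the $C_t$
are independent copies of the random matrix
\[
Cy=(y_2,\dots,y_N,y_{N+1})',\qquad y_{N+1}=\xi^{(k)}y_{N+1-p}+b\,y_{N+1-q}.
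\]
By coprimality, $C_{n_0}\cdots C_1$ has positive entries for some fixed $n_0$.
Every solution dominates the series
\begin{equation}\label{series}
\sum_{n\geq0}\omega_{t-n}\theta^nC_t\cdots C_{t-n+1}e_N ,
\end{equation}
which is a causal, periodically stationary solution when it converges. We say
that \emph{the moment of order $2\kappa$ is finite} if \eqref{model} has such a
solution with $E|x_t|^{2\kappa}<\infty$ for all $t$. Equivalently,
\eqref{series} has a finite moment of order $\kappa$. This property does not
depend on $(\omega_t)$, so we take $\omega_t=1$.

Let $\mathcal H_\kappa\cong C(\Delta)$ be the space of continuous functions on
$[0,\infty)^N\setminus\{0\}$ that are homogeneous of degree $\kappa$, and put
$Pf(y)=Ef(Cy)$. The next lemma is of a standard type (compare Buraczewski,
Damek, Guivarc'h and Mentemeier, 2014).

\begin{lemma}\label{Lperron}
Let $\kappa>0$.
\begin{enumerate}
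\item There are $\lambda>0$ and a probability $\nu$ on the interior of $\Delta$
such that $\varphi(y)=\int(\ell'y)^\kappa\nu(d\ell)$ satisfies
$P\varphi=\lambda\varphi$. Every solution of $Pf=\lambda f$ in
$\mathcal H_\kappa$ is a multiple of $\varphi$.
\item The moment of order $2\kappa$ is finite if and only if
$\Lambda(\kappa):=\log(\theta^\kappa\lambda)<0$, that is,
$(2\alpha)^\kappa\lambda^p<1$.
\item The function $\Lambda$ is convex and real-analytic on $(0,\infty)$, and
$\Lambda(0+)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Send a probability $\nu$ on $\Delta$ to the normalization of
$E\int|C'\ell|^\kappa\delta_{C'\ell/|C'\ell|}\,\nu(d\ell)$. This map is weakly
continuous, so it has a fixed point, and then $P\varphi=\lambda\varphi$.
Iterating $n_0$ times shows that $\nu$ lives on the interior. Thus
$\varphi(y)\asymp|y|^\kappa$ and $E\|C_n\cdots C_1\|^\kappa\asymp\lambda^n$.

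Let $f$ be real with $Pf=\lambda f$. The closed set of directions at which
$f/\varphi$ is maximal is invariant under every matrix in the support of $C$. It
therefore contains the Perron direction of the matrix with $\xi^{(k)}=1$. The
same is true for the minimum, so $f/\varphi$ is constant.

2. If $\Lambda(\kappa)<0$, the terms of \eqref{series} have geometrically
decreasing moments of order $\kappa$. Conversely, suppose that the sum $H_t$ of
the series has this moment. Since $\varphi$ is strictly increasing,
$E\varphi(H_t)>\theta^\kappa\lambda E\varphi(H_{t-1})$, and stationarity gives
$\theta^\kappa\lambda<1$.

3. Convexity follows from H\"older's inequality. The limit at zero follows from
$\lambda=E\int|C'\ell|^\kappa\nu(d\ell)$ and
$\min(1,b)\leq|C'\ell|\leq1+b+\xi^{(k)}$.

For positive $y$, the vector $C_N\cdots C_1y$ has a density which, at almost
every point, is continuous in $y$. By Scheff\'e's lemma, $P^N$ maps the unit
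ball to a family that is equicontinuous at each positive $y$. Applying $P^{n_0}$
and dominated convergence gives equicontinuity on all of $\Delta$. Hence
$P^{n_0+N}$ is compact. The operators $\lambda^{-n}P^n$ are uniformly bounded,
so $\lambda$ is an isolated and algebraically simple eigenvalue. On $C(\Delta)$
the operator $P$ is analytic in $\kappa$. The eigenvalue and its eigenfunction
therefore extend analytically to nearby orders (Kato, 1976, Chapter VII). The
perturbed eigenfunction is still positive, so its eigenvalue is the one in
part 1.
\end{proof}

\section{A scalar difference equation}

We construct a family of random matrices $M_u$, $u\in J$, which commute with $C$
in law. If $p<q$, let $J=(k,\infty)$, $d=q-p$ and
\[
(M_uy)_j=\begin{cases}
\xi_j^{(u-k)}y_j+y_{j+p}, & j\leq d,\\
\xi_j^{(u)}y_j+b\,y_{j-d}, & j>d.
\end{cases}
\]
If $p>q$, let $J=(0,k)$ and
\[
(M_uy)_j=\begin{cases}
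\xi_j^{(u)}y_j+b\,y_{j+p-q}, & j\leq q,\\
b\,(M_uy)_{j-q}+\xi_j^{(u)}y_j+b\,\tilde\xi_j^{(k-u)}y_{j-q}, & j>q.
\end{cases}
\]
These formulas make sense at the finite endpoints of $J$. In both cases $M_k$
has the law of $C_p\cdots C_1$. If $p>q$, then $M_0$ has the law of
$b\,C_{p-q}\cdots C_1$.

\begin{lemma}\label{Lcomm}
If $u\in J$ and $C,M_u$ are independent, then $CM_u$ and $M_uC$ have the same
law.
\end{lemma}

\begin{proof}
Denote the coordinates of either $CM_uy$ or $M_uCy$ by $Y_2,\dots,Y_{N+1}$. All
but two of them obey the same formulas in both products, with gamma variables
that occur in no other formula. For $p<q$ the remaining two are
\[
Y_{d+1}=U_1y_{d+1}+by_1,\qquad Y_{q+1}=U_2y_{d+1}+bU_3y_1+by_{p+1},
\]
where, in $CM_u$,
$(U_1,U_2,U_3)=(\xi^{(u)},\ \xi^{(u)}\xi^{(k)},\ \xi^{(k)}+\xi^{(u-k)})$. For
$p>q$ they are
\[
Y_{q+1}=\xi_{q+1}^{(u)}y_{q+1}+bU_1y_1+b^2y_{p+1-q},\qquad
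Y_{p+1}=bY_{p+1-q}+U_2y_1+bU_3y_{p+1-q},
\]
where, in $CM_u$,
$(U_1,U_2,U_3)=(\xi^{(u)}+\tilde\xi^{(k-u)},\ \xi^{(u)}\xi^{(k)},\ \xi^{(k)})$.

In $M_uC$ the same triples appear in reverse order. The sum of two independent
gamma variables is independent of their ratio. Each triple therefore has the
form $(S_1,BS_1S_2,S_2)$, where $S_1,S_2$ are independent gamma variables with
the same shape and $B$ is an independent beta variable. This law is invariant
under reversal.
\end{proof}

Let $\pi(j)=j+p-q \pmod N$, which is a permutation with a single cycle. For
$\ell\geq0$, the Laplace transform
$\mathcal E_u(\ell,y)=E\exp(-\ell'M_uy)$ equals
\begin{equation}\label{kernel}
\mathcal E_u(\ell,y)=\prod_{j=1}^N(1+m_jy_j)^{-u_j}
\prod_{j\notin I}e^{-c_jm_jy_{\pi(j)}}
\prod_{j\in I}(1+c_jm_jy_{\pi(j)})^{u-k},
\end{equation}
with the following conventions.
\begin{itemize}
\item If $p<q$, then $I=\emptyset$ and $m=\ell$. We have $(u_j,c_j)=(u-k,1)$ for
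$j\leq d$ and $(u_j,c_j)=(u,b)$ for $j>d$.
\item If $p>q$, then $I=\{q+1,\dots,p\}$, $(u_j,c_j)=(u,b)$, and
$m_j=\sum_{i\geq0}b^i\ell_{j+iq}$, where indices above $N$ are omitted.
\end{itemize}
In both cases $\prod c_j=z$. We use \eqref{kernel} to define $\mathcal E_u$ for
all complex $u$.

\begin{lemma}\label{Llax}
There is a differential operator $T(w)$ in $y$, polynomial in $w$ and
independent of $\ell$, such that
\[
T(w)\mathcal E_{-w}=A(w)\mathcal E_{-w+1}+D(w)\mathcal E_{-w-1}.
\]
Up to terms of degree at most $N-2$ in $w$, it equals
$A(w)+D(w)-w^{N-1}\sum_jy_j\partial_j$.
\end{lemma}

\begin{proof}
Put $u=-w$, $j^+=\pi^{-1}(j)$ and $n_j=c_{j^+}m_{j^+}$. Then
$\mathcal E_u=\prod_jf_j(y_j)$, where
\[
f_j=(1+m_jy_j)^{-u_j}e^{-n_jy_j}\quad\text{or}\quad
f_j=(1+m_jy_j)^{-u}(1+n_jy_j)^{u-k},
\]
according as $j^+\notin I$ or $j^+\in I$. In these two cases set, respectively,
\[
L_j=\begin{pmatrix}y_j\partial_j+u_j&y_j\\-\partial_j&-1\end{pmatrix},\qquad
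L_j=\begin{pmatrix}y_j\partial_j+u&y_j^2\partial_j+ky_j\\
-\partial_j&u-k-y_j\partial_j\end{pmatrix}.
\]
Define
$T(w)=(-1)^N\operatorname{tr}\prod_jL_j\operatorname{diag}(1,c_{j^+})$, with the
factors in the order $1,1^+,1^{++},\dots$. Each factor acts on its own variable.
So $T(w)\mathcal E_u/\mathcal E_u$ is obtained by replacing $\partial_j$ with
$f_j'/f_j$, which turns $L_j$ into a numerical matrix $\hat L_j$. Direct
calculation gives $\hat L_j(1,n_j)'=\varrho_j(1,m_j)'$, where, respectively,
\[
\varrho_j=\frac{u_j}{1+m_jy_j},\quad\det\hat L_j=-u_j;\qquad
\varrho_j=\frac{u(1+n_jy_j)}{1+m_jy_j},\quad\det\hat L_j=-u(k-u).
\]
The product of the numerical matrices thus has the eigenvector $(1,m_1)'$, with
eigenvalue $\prod\varrho_j=(\prod u_j)\mathcal E_{u+1}/\mathcal E_u$. By the
determinant, its other eigenvalue is
$(-1)^Nz(k-u)^{|I|}\mathcal E_{u-1}/\mathcal E_u$. Adding the two proves the
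identity.

For the last claim, expand the trace. The product of the upper left entries
gives $A(w)-w^{N-1}\sum y_j\partial_j$, and that of the lower right entries
gives $D(w)$, both up to degree $N-2$. Every other term contains two
off-diagonal entries, and these do not involve $w$.
\end{proof}

\begin{theorem}\label{Tdiff}
For every $\kappa>0$ the function
\begin{equation}\label{F}
F(w)=\int\langle r_\kappa(\sigma),\mathcal E_{-w}(\sigma\ell,\mathbf 1)\rangle\,\nu(d\ell)
\end{equation}
is entire, and
\begin{equation}\label{values}
F(-k)=\lambda^p,\qquad F(0)=b^\kappa\lambda^{p-q}.
\end{equation}
Moreover,
\begin{equation}\label{TQ}
\tau(w)F(w)=A(w)F(w-1)+D(w)F(w+1),
\end{equation}
where $\tau$ is a real polynomial and $\tau-A-D+\kappa w^{N-1}$ has degree at
most $N-2$.
\end{theorem}

\begin{proof}
For positive $y$ put
$P_u\varphi(y)=\int\langle r_\kappa(\sigma),\mathcal E_u(\sigma\ell,y)\rangle\nu(d\ell)$.
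The sum $\sum_{j\notin I}m_j$ is bounded below on $\Delta$. Hence
$\mathcal E_u(\sigma\ell,y)$ and its derivatives decay exponentially in
$\sigma$, uniformly in $\ell\in\Delta$ and locally uniformly in $(u,y)$. So
$P_u\varphi(y)$ is entire in $u$ and can be differentiated in $y$ under the
integrals.

For $u\in J$ we have $P_u\varphi(y)=E\varphi(M_uy)$. By Lemma \ref{Lcomm}, this
element of $\mathcal H_\kappa$ solves $Pf=\lambda f$. Lemma \ref{Lperron} and
$\varphi(\mathbf 1)=1$ give
\begin{equation}\label{eig}
P_u\varphi=F(-u)\varphi ,
\end{equation}
first for $u\in J$ and then, by analyticity, for all $u$. Lemma \ref{Llax} now
yields \eqref{TQ} with $\tau(w)=(T(w)\varphi)(\mathbf 1)$. Euler's identity
gives the leading terms of $\tau$.

The laws of $M_k$ and $M_0$ give \eqref{values}, except for $F(0)$ when $p<q$.
In that case extend $y$ by $y_{q+j}=\xi_j^{(k)}y_{j+d}+by_j$ for $j\leq d$. Then
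\[
\mathcal E_0(\ell,C_d\cdots C_1y)=e^{-b\ell'y}\prod_{j\leq d}
(1+\ell_jy_{j+d})^k\exp\bigl(-\ell_j\xi_j^{(k)}y_{j+d}\bigr).
\]
The coordinate $y_{j+d}$ involves only the $\xi_i^{(k)}$ with $i<j$, so the
product has mean one. Hence $P^dP_0\varphi=b^\kappa\varphi$, which means
$\lambda^dF(0)=b^\kappa$.
\end{proof}

\section{Existence of the even-order moments}

Let $\mathcal W_n=\{w\in\mathbb R^n:\ w_1>0,\ w_{j+1}-w_j>1\text{ for }j<n\}$.

\begin{theorem}\label{Teven}
Assume \eqref{model}--\eqref{bal} and let $n\geq1$ be an integer. The system
\begin{equation}\label{bethe}
w_j^{\,p}\bigl(w_j+\tfrac12\bigr)^{q-p}
=z\prod_{i\neq j}\frac{w_j-w_i+1}{w_j-w_i-1},\qquad j=1,\dots,n,
\end{equation}
has exactly one solution in $\mathcal W_n$, and
$e^{p\Lambda(n)}=\prod_{j}\alpha(1+2w_j)$. The moment of order $2n$ is finite if
and only if this product is less than one.
\end{theorem}

\begin{proof}
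On the convex set $\mathcal W_n$, \eqref{bethe} is the critical point equation
of $\sum_jU(w_j)+\sum_{i<j}\tilde U(w_j-w_i)$, where $U'=\log(A/D)$ and
$\tilde U'(v)=\log\frac{v-1}{v+1}$. We have
\[
U''(w)=\frac{pk}{w(w+k)}+\frac q{w+k}>0,\qquad \tilde U''(v)=\frac2{v^2-1}>0 ,
\]
so there is at most one solution.

Take $\kappa=n$. By \eqref{kernel}, $\log\mathcal E_u(\sigma\ell,y)$ is affine
in $u$, and the coefficient of $u$ is $-\sigma\ell'y+O(\sigma^2)$. Thus $F(-u)$
is a real monic polynomial of degree $n$ in $u$, say $F(w)=\prod_j(w_j-w)$.
Evaluating \eqref{TQ} at the roots gives
\begin{equation}\label{bethe2}
A(w_j)\prod_{i\neq j}(w_j-w_i-1)=D(w_j)\prod_{i\neq j}(w_j-w_i+1).
\end{equation}
In view of \eqref{values} and Lemma \ref{Lperron}, it remains to show that the
roots are real and, once ordered, lie in $\mathcal W_n$. Let $\mathcal B$ be the
set of $b>0$ for which this holds.

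For $u\in J$, the map $f\mapsto Ef(M_u\,\cdot)$ acts on forms of degree $n$ by a
nonnegative matrix, and $\varphi$ has positive coefficients. By \eqref{eig},
$F(-u)$ is the spectral radius of this matrix. So $F$ is continuous in
$b\in[0,\infty)$, and $\mathcal B$ is open.

The set $\mathcal B$ is also closed in $(0,\infty)$. At a limit point the roots
lie in the closure of $\mathcal W_n$. The right side of \eqref{bethe2} is
nonzero for $j=n$, whence $w_n-w_{n-1}>1$. It is then nonzero for $j=n-1$,
whence $w_{n-1}-w_{n-2}>1$, and so on. For $j=1$ we obtain $A(w_1)\neq0$, so
$w_1>0$.

Finally, $\mathcal B$ is not empty. At $b=0$ the matrix $M_u$ is triangular, and
its action on monomials is triangular too. The largest diagonal entry of this
action is $E(\xi^{(u)})^n=u(u+1)\cdots(u+n-1)$. For small $b>0$ the roots are
therefore real, with $w_j$ close to $j-1$. Comparing signs in \eqref{bethe2} for
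$j=n,n-1,\dots,2$ shows successively that all gaps exceed one. Since
$\prod w_j=F(0)>0$, we also have $w_1>0$. Hence $\mathcal B=(0,\infty)$.
\end{proof}

\begin{example}
For $n=1$, \eqref{bethe} reads $w^p(w+\frac12)^{q-p}=z$, and $\alpha(1+2w)-1$
has the sign of $\alpha+\beta-1$. This is the usual second-order condition. In
the model $h_t=\omega_t+\alpha_tx_{t-1}^2+\beta h_{t-s}$, the fourth moment is
finite if and only if $\alpha^2(1+2w_1)(1+2w_2)<1$, where
$(w_1,w_2)\in\mathcal W_2$ solves
\[
w_1(w_1+\tfrac12)^{s-1}=z/R,\qquad w_2(w_2+\tfrac12)^{s-1}=zR,\qquad
R=\frac{w_2-w_1+1}{w_2-w_1-1}.
\]
\end{example}

\section{Fractional moments and the tail index}

In this section $p<q$, so that $N=q\geq2$ and $D=z$. For non-integer $\kappa$
the function $F$ is no longer a polynomial, and a measure on $(0,\infty)$ takes
the place of its roots. Define the Meijer function $\rho$ by
\[
\int_0^\infty X^{w-1}\rho(X)\,dX=\Psi(w):=\Gamma(w)^p\,\Gamma(w+k)^{q-p}z^{-w},
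\qquad \Re w>0 .
\]
We have $z\Psi(w+1)=A(w)\Psi(w)$. With $\delta f=-(Xf)'$, this says that
$A(\delta)(\rho/X)=z\rho$. The only singular points of this equation are $0$ and
$\infty$, so $\rho$ continues analytically to every value of $\arg X$. Put
\[
\Theta_0(a)=-\frac1\pi\arg\rho(ae^{i\pi}),\qquad a>0,
\]
where the argument is continued from the positive axis. The next lemma justifies
this definition. Its proof sharpens the argument of Bondesson (1992) for
products of hyperbolically completely monotone variables.

\begin{lemma}\label{Lrho}
The function $\rho$ has no zero with $0\leq\arg X\leq\pi$, and
$\Im(-X\rho'/\rho)>0$ when $\arg X=\pi$. In particular $\Theta_0'>0$.
\end{lemma}

\begin{proof}
We may take $z=1$. Then $\rho=\rho_q$, where $\rho_j$ is a multiplicative
convolution of $j$ functions $X^ce^{-X}$ with $c\in\{0,k\}$. We claim that, for
$r>0$ and real $\eta$,
\begin{equation}\label{hcm}
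\rho_j(re^\eta)\rho_j(re^{-\eta})=\int_0^\infty e^{-2v\cosh\eta}\,\Omega_j(r;dv)
\end{equation}
with a positive measure $\Omega_j$. For $j=1$, $\Omega_1(r;\cdot)$ is a positive
mass at $r$. Assume \eqref{hcm} for $j-1$, and write the two convolution
variables as $v'e^{\pm\eta'}$. Integration in $\eta'$ gives
\begin{equation}\label{bessel}
\rho_j(re^\eta)\rho_j(re^{-\eta})
=4\iint K_0(2\sqrt R)\,v'^{\,2c-1}\,\Omega_{j-1}(r/v';dv)\,dv',
\end{equation}
where $R=v^2+v'^2+2vv'\cosh\eta$ and $K_0$ is the modified Bessel function. The
formula $2K_0(2\sqrt R)=\int_0^\infty e^{-yR-1/y}dy/y$ proves \eqref{hcm} for
$j$. It also shows that, for $j\geq2$, $\Omega_j(r;dv)$ has a density which is
positive and lower semicontinuous in $(r,v)$.

For $j=q$, the left side of \eqref{hcm} is an analytic function of $\cosh\eta$
on $(-1,\infty)$. The Laplace transform of a positive measure converges up to
its first real singularity. Hence \eqref{hcm} and, by Tonelli's theorem,
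\eqref{bessel} remain valid for $\eta=i\phi$ with $0\leq\phi<\pi$. So
$|\rho(re^{i\phi})|^2$ increases with $\phi$, and $\rho$ has no zero in the
stated region.

Now let $\phi=\pi-\epsilon$. The $\phi$-derivative of the integrand in
\eqref{bessel} is nonnegative. On the set where $|v-v'|\leq\epsilon$ and
$\sqrt r/2\leq v'\leq2\sqrt r$, we have $R\asymp\epsilon^2$, and this derivative
is at least of order $1/\epsilon$. The set has measure at least of order
$\epsilon$. For $q=2$ this is because the measure is carried by the curve
$v=r/v'$, and for $q>2$ it is because the density is positive and lower
semicontinuous. Hence
$\partial_\phi|\rho|^2=2|\rho|^2\Im(-X\rho'/\rho)$ is positive at $\phi=\pi$.
Finally, $\pi a\,\Theta_0'(a)$ is the value of $\Im(-X\rho'/\rho)$ at
$ae^{i\pi}$.
\end{proof}

\begin{definition}
Let $0<\kappa<1$. A function $\Theta$ on $(0,\infty)$ is \emph{admissible} if it
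is nondecreasing and locally Lipschitz, $\Theta(0+)=0$, and
\[
\Theta(a)-\Theta_0(a)\longrightarrow-\kappa(1-1/q)\qquad(a\to\infty).
\]
Let $\mathcal G$ be the gamma random measure with shape measure $d\Theta$, so
that $E\exp(-\int g\,d\mathcal G)=\exp(-\int\log(1+g)\,d\Theta)$ for $g\geq0$.
We set
\[
V=\int\frac{\mathcal G(dv)}{1+v},\qquad
W_a=\int g_a\,d\mathcal G,\qquad g_a(v)=\frac{v}{(1+v)(v-a)},
\]
\[
\Phi_\Theta(a)=\arg\Bigl(E(W_a^+)^\kappa+e^{i\pi\kappa}E(W_a^-)^\kappa\Bigr)\in[0,\pi\kappa].
\]
\end{definition}

These quantities are well defined. Indeed $\Theta_0(a)\asymp a^{1/q}$ at
infinity by \eqref{infty} below, so $EV<\infty$. Subadditivity of
$y\mapsto y^\kappa$ over the atoms of $\mathcal G$ gives
\begin{equation}\label{subadd}
E\Bigl(\int|g|\,d\mathcal G\Bigr)^\kappa\leq\Gamma(\kappa)\int|g|^\kappa\,d\Theta .
\end{equation}
Applying this near $v=a$ shows that $\int|g_a|\,d\mathcal G$ has a finite moment
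of order $\kappa$.

\begin{theorem}\label{Tfrac}
Assume \eqref{model}--\eqref{bal} with $p<q$, and let $0<\kappa<1$. The equation
\begin{equation}\label{main}
\Theta(a)+\frac1\pi\,\Phi_\Theta(a)=\Theta_0(a),\qquad a>0,
\end{equation}
has exactly one admissible solution. Let $V_\kappa$ be the corresponding
variable $V$, taken independent of $\varepsilon_0$. Then
\[
e^{p\Lambda(\kappa)}=E\bigl(\alpha\varepsilon_0^2+2\alpha V_\kappa\bigr)^\kappa ,
\]
and the moment of order $2\kappa$ is finite if and only if this expectation is
less than one.
\end{theorem}

\begin{proof}
Step 1 proves uniqueness. Steps 2--4 attach to $F$ a function $\chi$ that solves
a quadratic integral equation. Step 5 deduces the theorem from an integral
representation of $\log\chi$, and Step 6 proves that representation.

\step{[1] Uniqueness.} Let $\Theta_1,\Theta_2$ be distinct admissible solutions.
Their difference tends to zero at $0$ and at $\infty$. We may therefore assume
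that $\Theta_1-\Theta_2$ attains a positive maximum at some point $a$. Then
$d\Theta_1$ gives no more mass than $d\Theta_2$ to each interval $(a,v)$, and no
less mass to each interval $(v,a)$.

The function $g_a$ decreases from $0$ to $-\infty$ on $(0,a)$, and from
$+\infty$ to $0$ on $(a,\infty)$. Hence, for every $y>0$,
\[
d\Theta_1\{g_a>y\}\leq d\Theta_2\{g_a>y\},\qquad
d\Theta_1\{g_a<-y\}\geq d\Theta_2\{g_a<-y\}.
\]
The variable $W_a$ is the sum of a Poisson process of jumps. The mean number of
jumps above $y$ is $\int_0^\infty d\Theta\{g_a>y/t\}\,e^{-t}dt/t$, and similarly
below $-y$. Coupling the ordered jumps shows that $W_a$ is stochastically
smaller under $\Theta_1$ than under $\Theta_2$. Thus
$\Phi_{\Theta_1}(a)\geq\Phi_{\Theta_2}(a)$. Equation \eqref{main} then gives
$\Theta_1(a)\leq\Theta_2(a)$, a contradiction.

\step{[2] A differential equation.} In \eqref{F} substitute
$X=\prod_j(1+\sigma\ell_j)$, and let $\sigma_\ell(X)$ be the inverse function.
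This gives
\begin{equation}\label{Fchi}
F(w)=\langle r_\kappa(X-1),X^w\chi(X)\rangle,
\end{equation}
where
\[
\chi(X)=\int\Bigl(\frac{X-1}{\sigma_\ell(X)}\Bigr)^{\kappa+1}
\mathcal E_0(\sigma_\ell(X)\ell,\mathbf 1)\,\frac{d\sigma_\ell}{dX}\,\nu(d\ell).
\]
The function $\chi$ is holomorphic in a fixed disc about $1$, and $\chi(1)=1$.
It is positive on $[1,\infty)$, and it decays with its derivatives faster than
any power. All these bounds are uniform in $\nu$ and in $\kappa\in[0,1]$. By
\eqref{TQ} and uniqueness of Mellin transforms, $f=(X-1)^{-\kappa-1}\chi$ solves
\begin{equation}\label{ode}
\tau(\delta)f=A(\delta)(f/X)+zXf .
\end{equation}

This linear equation has order $q$, and its singular points are $0$, $1$ and
$\infty$. Since $\chi$ is regular at $1$, it continues holomorphically to
$|\arg X|<2\pi$. We use the classical local theory of such equations (Wasow,
1965, Chapters II and IV). Its constructions are uniform when the coefficients
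of $\tau$ range over a bounded set.

The point $0$ is a regular singularity, with exponents $0$ ($p$ times) and
$\frac12$ ($q-p$ times). Hence, as $X\to0$ with $|\arg X|\leq3\pi/2$,
\begin{equation}\label{zero}
\chi(X)=R_0(-\log X)+X^{1/2}R_1(-\log X)+O(|X|^{3/4}),
\end{equation}
where $R_0$ and $R_1$ are real polynomials of degrees at most $p-1$ and $q-p-1$.

\step{[3] Behaviour at infinity and continuity in $\kappa$.} Put
$\zeta=(zX)^{1/q}$. The vector $(\zeta^{-j}\delta^jf)_{0\leq j<q}$ solves a
first-order system in $\zeta$. At infinity its matrix is holomorphic and equals
$-q$ times a cyclic permutation matrix, so it has distinct eigenvalues. In each
closed $\zeta$-sector of opening less than $\pi$, there is therefore a basis of
solutions asymptotic to powers of $X$ times $\exp(-qe^{2\pi ij/q}\zeta)$,
$0\leq j<q$.

On the positive axis, a real solution that involves some $j\neq0$ either grows
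or changes sign infinitely often. So $f$ is a multiple of the solution with
$j=0$. Substituting $X^{e}\exp(-q\zeta)$ in \eqref{ode} shows that its exponent
$e$ satisfies $q(e+1)=(q-p)k-\kappa-(q-1)/2$. The same analysis applies to
$\rho/(X-1)$, which solves \eqref{ode} with $\kappa=0$ and $\tau=A+z$. Write
$\psi=-X\chi'/\chi$. As $X\to\infty$ with $0\leq\arg X\leq\pi$, we obtain
\begin{equation}\label{infty}
\log\rho(X)\sim-q\zeta,\qquad \psi(X)\sim\zeta,\qquad
\chi(X)/\rho(X)\sim c'X^{\kappa(1-1/q)},\quad c'>0 .
\end{equation}

For $\kappa=0$ we set $F=1$, $\tau=A+z$ and $\chi=\rho/\rho(1)$. Then $\tau$ and
$\chi$ depend continuously on $\kappa\in[0,1)$. To see this, let
$\kappa_j\to\kappa$ and pass to a subsequence along which the measures $\nu$
converge. The functions \eqref{F} then converge to $F$. For $\kappa>0$ this
follows from \eqref{eig} and the uniqueness of $\varphi$, and for $\kappa=0$ it
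holds because $r_0$ is the Dirac mass. By \eqref{TQ}, the polynomials $\tau$
converge as well. The limit of the functions $\chi$ equals $1$ at $X=1$ and
yields a positive decaying solution of the limiting equation \eqref{ode}. We
have just seen that there is only one such function. The convergence extends to
compact subsets of $|\arg X|<2\pi$ by continuous dependence in \eqref{ode}.

\step{[4] A quadratic identity.} Let $0<\kappa<1$. For $\Re w>-1$ put
$G(w)=\langle r_\kappa(1-X),X^w\chi(X)\rangle$, where the pairing is over
$(0,1]$. For a non-integer exponent, taking the finite part commutes with
differentiation and with multiplication by analytic functions. So the
distribution $r_\kappa(1-X)\chi(X)$ solves \eqref{ode} on $(0,\infty)$, and $G$
solves \eqref{TQ} for $\Re w>0$. It follows that the function $c(w)$ defined by
\begin{equation}\label{wr}
|\Gamma(-\kappa)|\,\bigl\{F(w-1)G(w)-F(w)G(w-1)\bigr\}=c(w)\Psi(w)
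\end{equation}
has period one, and hence is entire.

We show that $c(w)$ is constant. Let $S(y)=\int_2^\infty X^yf(X)\,dX$. Since
$f>0$, the function $S$ grows faster than any exponential, and
$S(y-1)/S(y)\to0$. Fix $w$ and let $j\to\infty$ through the integers. Watson's
lemma gives $G(w+j)\sim j^\kappa$. The interval $[1,2]$ contributes $O(j2^j)$ to
$F(w+j)$. So the modulus of the left side of \eqref{wr} at $w+j$ is at most
$(1+o(1))j^\kappa S(\Re w+j)$, with asymptotic equality when $w$ is real. Also
$|\Psi(w+j)|/\Psi(\Re w+j)\to1$. Therefore $|c(w)|\leq|c(\Re w)|$, and
$c(w)=c$ by Liouville's theorem.

For $X>1>\tilde X>0$ put $Y=X\tilde X$ and $\sigma=(X-1)(1-\tilde X)$. This is a
bijection onto $(0,\infty)^2$ with Jacobian $X-\tilde X$, and
$X+\tilde X=1+Y+\sigma$. In these variables,
\[
F(w-1)G(w)-F(w)G(w-1)=\frac{-1}{\Gamma(-\kappa)}
\int_0^\infty Y^{w-1}\langle r_\kappa(\sigma),\chi(X)\chi(\tilde X)\rangle\,dY
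\]
for large $\Re w$. To justify this, hold $\chi$ fixed and let the order $\kappa$
of the Riesz distributions vary. For $\Re\kappa<0$ the formula is an ordinary
change of variables. Both sides are analytic for $\Re\kappa<1$, because the
symmetric function $\chi(X)\chi(\tilde X)$ is smooth in
$(Y,\sigma)\in(0,\infty)\times[0,\infty)$. Together with its
$\sigma$-derivative, it decays rapidly in $Y+\sigma$ and grows at most like a
power as $Y\to0$. Comparison with \eqref{wr} now gives
\begin{equation}\label{quad}
\langle r_\kappa(\sigma),\chi(X)\chi(\tilde X)\rangle=c\,\rho(Y),\qquad Y>0 .
\end{equation}

\step{[5] Consequences of an integral representation.} Suppose that $0<\kappa<1$
and that
\begin{equation}\label{thorin}
\chi(X)=\exp\Bigl(-\int_0^\infty\log\frac{X+v}{1+v}\,\mu(v)\,dv\Bigr),
\quad\text{that is,}\quad \psi(X)=\int_0^\infty\frac{X\mu(v)}{X+v}\,dv,
\end{equation}
with a real-analytic density $\mu\geq0$. We show that the theorem then holds for
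this $\kappa$, that $c>0$, and that $\mu>0$ everywhere.

Put $\Theta(a)=\int_0^a\mu=-\pi^{-1}\arg\chi(ae^{i\pi})$. This function is
admissible by \eqref{infty}. We have $\chi(1+\sigma)=Ee^{-\sigma V}$, so
\eqref{Fchi} gives $F(-k)=E(\xi^{(k)}+V)^\kappa$. Together with \eqref{values}
and Lemma \ref{Lperron}, this is the stated formula and moment criterion.

Next, $(X+v)(\tilde X+v)=(1+v)(Y+v)+\sigma v$. Hence
$\chi(X)\chi(\tilde X)=\chi(Y)Ee^{-\sigma W(Y)}$, where
$W(Y)=\int v\,\{(1+v)(Y+v)\}^{-1}\mathcal G(dv)$. So \eqref{quad} becomes
\begin{equation}\label{prod}
\chi(Y)\,EW(Y)^\kappa=c\,\rho(Y),
\end{equation}
and in particular $c>0$. This identity extends analytically to $\Im Y>0$. There
$\Im W(Y)<0$, so the argument of $EW(Y)^\kappa$ lies in $(-\pi\kappa,0)$. For
$Y=-a+i\epsilon$ we have $|W(Y)|\leq\int|g_a|\,d\mathcal G$. Dominated
convergence gives, as $\epsilon\downarrow0$,
\[
EW(Y)^\kappa\longrightarrow E(W_a^+)^\kappa+e^{-i\pi\kappa}E(W_a^-)^\kappa\neq0 .
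\]
Taking arguments in \eqref{prod} proves \eqref{main}.

Suppose now that $\mu(a)=0$, and let $\epsilon\downarrow0$. Outside
$[a,a+\epsilon]$ we have $g_{a+\epsilon}\geq g_a$. So
$W_{a+\epsilon}\geq W_a-Z$, where
$Z=\int_a^{a+\epsilon}(|g_a|+|g_{a+\epsilon}|)\,d\mathcal G$. On this interval
$\mu=O(\epsilon)$, and \eqref{subadd} gives
$EZ^\kappa=O(\epsilon^{2-\kappa})=o(\epsilon)$. Hence
\[
E(W_{a+\epsilon}^+)^\kappa\geq E(W_a^+)^\kappa-o(\epsilon),\qquad
E(W_{a+\epsilon}^-)^\kappa\leq E(W_a^-)^\kappa+o(\epsilon).
\]
It follows that $\Phi_\Theta(a+\epsilon)\leq\Phi_\Theta(a)+o(\epsilon)$. By
\eqref{main} and Lemma \ref{Lrho}, $\mu(a)\geq\Theta_0'(a)>0$, a contradiction.

\step{[6] Proof of the representation.} Let $\mathcal K$ be the set of
$\kappa\in[0,1)$ for which \eqref{thorin} holds with a real-analytic $\mu>0$. We
first show that $\mathcal K$ contains its limit points in $(0,1)$.

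The functions $c_0+c_1X+\int X(X+v)^{-1}\bar\mu(dv)$, with $c_0,c_1\geq0$ and
$\bar\mu$ a positive measure, form a class closed under pointwise limits
(Schilling, Song and Vondra\v{c}ek, 2012, Chapters 6 and 7). At a limit point,
$\psi$ therefore has this form, by Step 3. We have $c_0=0$ by \eqref{zero}, and
$c_1=0$ by \eqref{infty}. A zero of $\chi$ at $ae^{i\pi}$ would give $\bar\mu$ a
negative atom at $a$. So $\psi$ is holomorphic across the negative axis, and
$\bar\mu$ has the analytic density
\begin{equation}\label{density}
\mu(a)=\Im\psi(ae^{i\pi})/(\pi a).
\end{equation}
By Step 5, $\mu>0$.

Now let $\kappa_0=0$ or $\kappa_0\in\mathcal K$. We show that every $\kappa$
near $\kappa_0$ belongs to $\mathcal K$. By Lemma \ref{Lrho} or by
\eqref{thorin}, the following holds at $\kappa_0$:
\begin{equation}\label{S}
\chi\neq0\ \text{ for }0\leq\arg X\leq\pi,\qquad \Im\psi>0\ \text{ for }\arg X=\pi .
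\end{equation}
This property persists on compact sets by continuity. It holds for large $|X|$,
uniformly near $\kappa_0$, by \eqref{infty}. It remains to treat small $|X|$.

Let $a_0$ and $a_1$ be the coefficients of degree $p-1$ in $R_0$ and of degree
$q-p-1$ in $R_1$. They are continuous in $\kappa$. For $\kappa>0$ they are, up
to positive factors, the coefficients of $w^{-p}$ and $(w+k)^{p-q}$ in the
Laurent expansions of $\Gamma(-\kappa)G(w-1)$ at $0$ and $-k$. By \eqref{wr},
\[
\Gamma(-\kappa)F(w)G(w-1)-c\Psi(w)
\]
is holomorphic for $\Re w>-1$. The values $F(0)$ and $F(-k)$ are positive by
\eqref{values}, and $c>0$ at $\kappa_0$ by Step 5. Since $\Gamma(-k)<0$, we get
$a_0>0$ and $(-1)^pa_1>0$ at $\kappa_0$. If $\kappa_0=0$, the same signs are
read directly from the poles of $\Psi$. They persist near $\kappa_0$.

Put $l=-\log X$ and let $X\to0$. If $p\geq2$, then \eqref{zero} gives
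$\psi=R_0'(l)/R_0(l)+O(|X|^{1/4})$. Hence $\Im\psi\sim(p-1)\pi/|l|^2$ on the
negative axis. If $p=1$, then $\psi\sim-(a_1/2a_0)X^{1/2}l^{\,q-2}$, whose
imaginary part on the negative axis is again positive. In both cases $\chi\neq0$
for small $|X|$, and $\psi\to0$. These estimates are uniform near $\kappa_0$.

Thus \eqref{S} holds for all $\kappa$ near $\kappa_0$. Cauchy's formula for
$\psi(X)/X$ in the plane cut along the negative axis then gives \eqref{thorin},
with the positive density \eqref{density}. So $\mathcal K$ contains $0$ and is
both open and closed in $[0,1)$. Hence $\mathcal K=[0,1)$, and Step 5 completes
the proof.
\end{proof}

\begin{corollary}
Assume \eqref{model}--\eqref{bal} with $p<q$ and $\alpha+\beta>1$, and suppose
that a periodically stationary solution exists. Then its tail index is
$2\kappa^*$, where $\kappa^*$ is the unique root in $(0,1)$ of
\[
E\bigl(\alpha\varepsilon_0^2+2\alpha V_\kappa\bigr)^\kappa=1 .
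\]
\end{corollary}

\begin{proof}
A strictly periodically stationary $PGARCH$ process has a finite moment of some
positive order (Aknouche and Bibi, 2009). So $\Lambda<0$ near zero, whereas
$\Lambda(1)>0$ by Example 1. By convexity, $\Lambda$ has exactly one positive
zero. The result follows from Lemma \ref{Lperron} and Theorem \ref{Tfrac}.
\end{proof}

\begin{example}
For $(p,q)=(1,2)$ we have $\rho(X)=2\sqrt\pi\,e^{-2\zeta}$ with
$\zeta=\sqrt{zX}$, and $\Theta_0(a)=\frac2\pi\sqrt{za}$. At the endpoint
$\kappa=1$, equation \eqref{prod} can be solved by hand, because
$EW(Y)=(\psi(Y)-\psi(1))/(Y-1)$. Let $w>0$ satisfy $w(w+\frac12)=z$. Then
$\chi\propto(\zeta+w+\frac12)e^{-2\zeta}$ is a solution, and $EV=\psi(1)=w$. The
expectation in Theorem \ref{Tfrac} becomes $\alpha(1+2w)$, in agreement with
Theorem \ref{Teven}.
\end{example}

\begin{remark}
The criteria also give necessary conditions for a Gaussian $PGARCH$ model of any
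order, balanced or not. Choose an $ARCH$ lag and a different $GARCH$ lag whose
coefficients are positive in every season. Deleting the other terms can only
decrease the series solution. Expand this series as a sum over paths, and apply
H\"older's inequality to the $s$ cyclic shifts of the seasons. This shows that a
finite moment stays finite when the two coefficients are replaced by their
geometric means. If the two lags have a common divisor, the resulting model
splits into independent copies of a model with coprime lags. Theorem
\ref{Teven} then applies, and so does Theorem \ref{Tfrac} when the $ARCH$ lag is
the shorter one.
\end{remark}

\section{Conclusion}

For balanced Gaussian $PGARCH$ models with two lags, the moment problem reduces
to a scalar difference equation, however large the lags are. We have turned this
equation into a criterion with a unique solution in two cases: all even orders,
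for either ordering of the lags, and all orders below two when $p<q$. In the
second case the criterion has Nelson's form, and it gives the tail index wherever
the variance is infinite.

Some cases remain open. For non-integer $\kappa>1$ we have no direct uniqueness
theorem. There $\Lambda(\kappa)$ satisfies Theorem \ref{Tdiff} and, when $p<q$,
is determined only as the analytic continuation of the formula in Theorem
\ref{Tfrac}. We have not proved the fractional criterion for $p>q$. For
unbalanced models and for models with further lags, our conditions are only
necessary.

\section*{References}
\begingroup\small\parindent=0pt\parskip=2pt

Aknouche, A. and Bibi, A. (2009). Quasi-maximum likelihood estimation of
periodic GARCH and periodic ARMA-GARCH processes. \emph{J. Time Ser. Anal.} 30.

Barraquand, G. and Le Doussal, P. (2025). Large time cumulants of the KPZ
equation on an interval. arXiv:2504.18292.

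Basrak, B., Davis, R. A. and Mikosch, T. (2002). Regular variation of GARCH
processes. \emph{Stochastic Process. Appl.} 99.

Bibi, A. and Aknouche, A. (2007). On some probabilistic properties of periodic
GARCH processes. arXiv:0709.2983.

Bollerslev, T. and Ghysels, E. (1996). Periodic autoregressive conditional
heteroscedasticity. \emph{J. Bus. Econom. Statist.} 14.

Bondesson, L. (1992). \emph{Generalized Gamma Convolutions and Related Classes
of Distributions and Densities}. Springer.

Brunet, \'E. and Derrida, B. (2000). Probability distribution of the free energy
of a directed polymer in a random medium. \emph{Phys. Rev. E} 61.

Buraczewski, D., Damek, E., Guivarc'h, Y. and Mentemeier, S. (2014). On
multidimensional Mandelbrot cascades. \emph{J. Difference Equ. Appl.} 20.

Comtet, A., Texier, C. and Tourigny, Y. (2019). Representation theory and
products of random matrices in $SL(2,\mathbb R)$. Preprint.

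Corwin, I., Gu, Y. and Sorensen, E. (2024). Periodic Pitman transforms and
jointly invariant measures. arXiv:2409.03613.

Corwin, I., Sepp\"al\"ainen, T. and Shen, H. (2015). The strict-weak lattice
polymer. \emph{J. Stat. Phys.} 160.

Derkachov, S. \'E. (1999). Baxter's $Q$-operator for the homogeneous XXX spin
chain. \emph{J. Phys. A} 32.

Kato, T. (1976). \emph{Perturbation Theory for Linear Operators}, 2nd ed.
Springer.

Kuznetsov, V. B., Salerno, M. and Sklyanin, E. K. (2000). Quantum B\"acklund
transformation for the integrable DST model. \emph{J. Phys. A} 33.

Laurini, F., Fearnhead, P. and Tawn, J. A. (2019). Evaluation of extremal
properties of GARCH($p,q$) processes. arXiv:1908.06835.

Ling, S. and McAleer, M. (2002). Necessary and sufficient moment conditions for
the GARCH($r,s$) and asymmetric power GARCH($r,s$) models.
\emph{Econometric Theory} 18.

Nelson, D. B. (1990). Stationarity and persistence in the GARCH(1,1) model.
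\emph{Econometric Theory} 6.

O'Connell, N. and Ortmann, J. (2015). Tracy--Widom asymptotics for a random
polymer model with gamma-distributed weights. \emph{Electron. J. Probab.} 20.

Pasquier, V. and Gaudin, M. (1992). The periodic Toda chain and a matrix
generalization of the Bessel function recursion relations. \emph{J. Phys. A} 25.

Prolhac, S. (2010). Tree structures for the current fluctuations in the
exclusion process. \emph{J. Phys. A} 43.

Schilling, R. L., Song, R. and Vondra\v{c}ek, Z. (2012). \emph{Bernstein
Functions}, 2nd ed. De Gruyter.

Wasow, W. (1965). \emph{Asymptotic Expansions for Ordinary Differential
Equations}. Interscience.

Yang, C. N. and Yang, C. P. (1969). Thermodynamics of a one-dimensional system
of bosons with repulsive delta-function interaction. \emph{J. Math. Phys.} 10.
\endgroup

\end{document}
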